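# A direct proof of the duality for Bregman projections onto translated cones and affine subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2003, Bauschke proved that the Bregman projection onto a translated closed convex cone can be recovered from a Bregman projection onto a translate of the dual cone. The setting is a Legendre function on a Euclidean space, with the translation vector and the projected point both interior to its domain. His proof combines Fenchel duality with the earlier theory of Bregman projections.

We prove the full theorem, under the same hypotheses, from the definition of a Legendre function. One minimization produces a point, and one identity for the Fenchel–Young gap shows that this point yields the unique solution of both problems. No duality theorem, subdifferential calculus or projection theorem is assumed. The affine case follows from the same identity.

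*Keywords:* Bregman distance; Bregman projection; Convex cone; Fenchel–Young gap; Four-point identity; Legendre function

## 1. Introduction

In what follows,

$$X=\mathbb R^J \text{ is identified with its dual, and } f:X\to\,]-\infty,+\infty] \text{ is Legendre}$$

(Definition 2.1). Let $f^*(z)=\sup_x(\langle x,z\rangle-f(x))$ be the conjugate of $f$, and put $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$. The *Bregman distance* is

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\qquad(x\in X,\ y\in U).$$

If $D_f(\cdot,y)$ has a unique minimizer over a set $C$, that minimizer is the *Bregman projection* $P^f_C(y)$.

Fix points $x_0,y_0\in U$ and a nonempty closed convex cone $K$, with dual cone $K^\oplus=\{z:\langle k,z\rangle\ge0\text{ for all }k\in K\}$. Set

$$R=x_0+K,\qquad T=\nabla f(y_0)+K^\oplus,\qquad S=\nabla f^*(T\cap U^*).$$

Bauschke [2, Theorem 3.1] gave four characterizations of $P_R^f(y_0)$. They include

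$$\nabla f\big(P_R^f(y_0)\big)=P_T^{f^*}\big(\nabla f(x_0)\big)\qquad\text{and}\qquad P_R^f(y_0)=\operatorname*{arg\,min}_{s\in S}D_f(x_0,s).$$

For linear constraints, the second formula is due to Della Pietra, Della Pietra and Lafferty [9].

*Our purpose is to give a short proof of this theorem from first principles.*

The idea is as follows. The quantities minimized over $R$ and over $T$ are both values of the gap

$$G(x,z)=f(x)+f^*(z)-\langle x,z\rangle\ \ge\ 0.$$

With $z_0=\nabla f(y_0)$, they are $G(r,z_0)$ and $G(x_0,z)$, and their sum is

$$G(r,z_0)+G(x_0,z)=G(x_0,z_0)+G(r,z)+\langle r-x_0,z-z_0\rangle. \tag{1}$$

The last two terms are nonnegative on $R\times T$, and both vanish at the pair $(p,\nabla f(p))$ supplied by the first-order condition on $R$. The whole theorem can then be read off from (1).

We know of two earlier routes to the general result. The proof in [2] uses strong Fenchel duality and its optimality conditions. It also imports from Bauschke and Borwein [3] the existence and characterization of Bregman projections, and it applies the existence theorem to both $f$ and $f^*$. Alternatively, the dual formula and the relation between the optimal values follow from the Banach space Moreau decomposition of Combettes and Reyes [6, Theorem 3.1], applied at $x_0$ to $D_f(\cdot,y_0)$ and the indicator function of $-K$. That theorem rests on the Attouch–Brézis theorem and on existence results for two proximity operators. The proof below needs none of these results.

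Its ingredients are classical. Identity (1) is the gap form of the four-point identity for Bregman distances [4], a relative of the three-point identity of Chen and Teboulle [5]. The closest earlier arguments concern linear constraints. For the Kullback–Leibler divergence, Della Pietra, Della Pietra and Lafferty [8] derive the duality from such an identity, in the tradition of Csiszár [7]; see also Dymetman's recent account [11]. The use of complementarity for cones goes back to Moreau [12], and Dykstra and Lemke [10] studied Kullback–Leibler duality under cone constraints. What we contribute is the arrangement of these ideas into a short, complete proof for arbitrary Legendre functions and closed convex cones.

Section 2 proves the tools, Section 3 the theorem, and Section 4 its affine refinement.

## 2. Tools

We take for granted only elementary calculus, the attainment of the minimum of a coercive lower semicontinuous function on a nonempty closed set, and two basic properties of convexity. These are the gradient inequality $D_f\ge0$ and the inclusion $]x,u]\subseteq U$ for $x\in\operatorname{dom}f$ and $u\in U$.

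### 2.1. Legendre functions

We use the definition in the form given in [2]; see also [13, Section 26].

**Definition 2.1** (Legendre function). A proper lower semicontinuous convex function $f$ is *Legendre* if it is differentiable and strictly convex on $U\neq\emptyset$, and

$$\lim_{t\to0^+}\langle\nabla f(x+t(u-x)),u-x\rangle=-\infty\qquad(x\in\operatorname{bdry}\operatorname{dom}f,\ u\in U). \tag{2}$$

The next two lemmas are standard (compare [3, Section 3]), and we prove them in full.

**Lemma 2.2** (Growth). *For $y\in U$ and $\varepsilon>0$, there is $c>0$ such that $D_f(x,y)\ge c\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$. In particular, $D_f(\cdot,y)$ is coercive and vanishes only at $y$.*

**Proof.** Decreasing $\varepsilon$, we may assume that the closed $\varepsilon$-ball about $y$ lies in $U$. On its boundary, $D_f(\cdot,y)$ is continuous and, by strict convexity, positive. Write its minimum there as $c\varepsilon$. If $\lambda=\varepsilon/\|x-y\|\le1$, convexity gives $c\varepsilon\le D_f(y+\lambda(x-y),y)\le\lambda D_f(x,y)$. □

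**Lemma 2.3** (First-order condition). *Let $C$ be a closed convex set meeting $U$, and let $z\in X$ be such that $g=f-\langle\cdot,z\rangle$ is coercive. Then some $p\in C\cap U$ satisfies $\langle r-p,\nabla f(p)-z\rangle\ge0$ for all $r\in C$.*

**Proof.** Let $p\in\operatorname{dom}f$ minimize $g$ over $C$, and pick $u\in C\cap U$. For $0<t\le1$, the point $u_t=p+t(u-p)$ lies in $C\cap U$, so

$$0\le g(u_t)-g(p)\le t\,\langle\nabla f(u_t)-z,u-p\rangle.$$

Thus $\langle\nabla f(u_t),u-p\rangle$ is bounded below, and (2) forces $p\in U$. For $r\in C$, the function $t\mapsto g(p+t(r-p))$ on $[0,1]$ is minimal at $0$. Its derivative there, $\langle r-p,\nabla f(p)-z\rangle$, is therefore nonnegative. □

### 2.2. The Fenchel–Young gap

By the definition of $f^*$, the gap $G$ takes values in $[0,+\infty]$, and $G(y,z)=0$ exactly when $y$ maximizes the concave function $\langle\cdot,z\rangle-f$. For $y\in U$, this means that the gradient of that function vanishes at $y$. Hence, for $y\in U$ and $x,z\in X$,

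$$G(y,z)=0\iff z=\nabla f(y),\qquad\text{and so}\qquad G(x,\nabla f(y))=D_f(x,y). \tag{3}$$

Identity (1) holds for *arbitrary* $r,z,x_0,z_0\in X$, infinite values included, because both sides equal

$$f(r)+f(x_0)+f^*(z)+f^*(z_0)-\langle r,z_0\rangle-\langle x_0,z\rangle.$$

The statement of Bauschke's theorem presupposes the following part of Rockafellar's theorem [13, Theorem 26.5]. We use it only to interpret $D_{f^*}$ and $S$. It too follows from the two lemmas above, through the classical link between the growth of a function and the differentiability of its conjugate [1].

**Lemma 2.4** (Gradient map). *The function $f^*$ is differentiable on $U^*$, and $\nabla f:U\to U^*$ is a bijection with inverse $\nabla f^*$.*

**Proof.** Let $y\in U$ and $z=\nabla f(y)$, and take $\varepsilon$ and $c$ as in Lemma 2.2. For $\|h\|\le c$, (3) gives

$$f^*(z+h)-f^*(z)-\langle y,h\rangle=\sup_x\big(\langle x-y,h\rangle-D_f(x,y)\big)\in[0,\varepsilon\|h\|],$$

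since points with $\|x-y\|\ge\varepsilon$ contribute at most $0$. As $\varepsilon$ is arbitrary, $z\in U^*$ and $\nabla f^*(z)=y$.

Conversely, let $z\in U^*$. For small $\delta>0$, the $2J$ values $f^*(z\pm\delta e_j)$ have a finite maximum $M$, and then $f(x)-\langle x,z\rangle\ge\delta\max_j|x_j|-M$ for all $x$. Lemma 2.3 with $C=X$ gives $p\in U$ with $\nabla f(p)=z$. □

Substituting $\nabla f^*(\nabla f(x_0))=x_0$ into the definition of $D_{f^*}$ and using (3), we obtain the first of the following formulas. The second is immediate from Lemma 2.4.

$$D_{f^*}(\cdot,\nabla f(x_0))=G(x_0,\cdot),\qquad S=\{s\in U:\nabla f(s)\in T\}. \tag{4}$$

## 3. The case of a translated cone

The assumptions are those of the introduction:

- $f$ is Legendre, and $x_0,y_0\in U$;
- $K$ is a nonempty closed convex cone;
- $R=x_0+K$, $T=\nabla f(y_0)+K^\oplus$, and $S=\nabla f^*(T\cap U^*)$.

**Theorem 3.1** (Bauschke). *The projections $P_R^f(y_0)\in U$ and $P_T^{f^*}(\nabla f(x_0))\in U^*$ are well defined. For $\bar x\in X$, each of the following is equivalent to $\bar x=P_R^f(y_0)$:*

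(i) *$\bar x\in R\cap U$, and $\langle r-\bar x,\nabla f(y_0)-\nabla f(\bar x)\rangle\le0$ for all $r\in R$.*

(ii) *$\bar x\in R\cap U$, and $D_f(r,\bar x)+D_f(\bar x,y_0)\le D_f(r,y_0)$ for all $r\in R$.*

(iii) *$\bar x\in U$ and $\nabla f(\bar x)=P_T^{f^*}(\nabla f(x_0))$.*

(iv) *$\bar x=\operatorname*{arg\,min}_{s\in S}D_f(x_0,s)$.*

*In addition,*

$$D_f(x_0,y_0)=\min_{s\in S}D_f(x_0,s)+\min_{r\in R}D_f(r,y_0),$$

*and $P_R^f(y_0)$ is the only minimizer in either problem.*

**Proof.** Put $z_0=\nabla f(y_0)$. The function $f-\langle\cdot,z_0\rangle$ differs from $D_f(\cdot,y_0)$ by a constant, so Lemmas 2.2 and 2.3 provide a point satisfying (i). Let $p$ be *any* such point, and put $q=\nabla f(p)$.

Taking $r=p+k$ in (i), with $k\in K$, shows that $q\in T$. Taking $r=x_0$ gives $\langle p-x_0,q-z_0\rangle\le0$. But $\langle r-x_0,z-z_0\rangle\ge0$ on $R\times T$ by the definition of $K^\oplus$, so this pairing vanishes at $(p,q)$. Therefore (1) and (3) yield

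$$D_f(r,y_0)+G(x_0,z)\ \ge\ D_f(x_0,y_0)+G(r,z)\qquad(r\in R,\ z\in T), \tag{5}$$

with equality at $(p,q)$. That equality reads

$$D_f(p,y_0)+D_f(x_0,p)=D_f(x_0,y_0). \tag{6}$$

Set $z=q$ in (5), or else $r=p$, and subtract (6), whose terms are finite. The results are

$$D_f(r,y_0)\ \ge\ D_f(p,y_0)+D_f(r,p)\qquad(r\in R), \tag{7}$$

$$G(x_0,z)\ \ge\ G(x_0,q)+G(p,z)\qquad(z\in T). \tag{8}$$

Since $D_f(r,p)>0$ for $r\ne p$, inequality (7) makes $p$ the unique minimizer of $D_f(\cdot,y_0)$ over $R$. As $p$ was any point satisfying (i), condition (i) characterizes $P_R^f(y_0)$. So does (ii): it holds at $p$ by (7), and any point satisfying it is a minimizer.

Since $G(p,z)>0$ for $z\ne q$, inequality (8) makes $q$ the unique minimizer of $G(x_0,\cdot)$ over $T$. By (4) and the injectivity of $\nabla f$, this proves the characterization (iii). Also by (4), $p\in S$, and (8) with $z=\nabla f(s)$ reads

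$$D_f(x_0,s)\ge D_f(x_0,p)+D_f(p,s)\qquad(s\in S).$$

This proves (iv). The formula for the two minima is (6). □

**Remark 3.2** (What is not used). The dual problem needs no existence argument of its own, and its uniqueness comes from the differentiability of $f$ at $p$. We never use that $f^*$ is Legendre, that $f^{**}=f$, or that $K^{\oplus\oplus}=K$. No separation theorem is invoked.

**Remark 3.3** (A vertex on the boundary). Suppose only that $x_0\in\operatorname{dom}f$ and $R\cap U\neq\emptyset$, still with $y_0\in U$. The vector $\nabla f(x_0)$ may then be undefined. The theorem and its proof remain valid if $P_T^{f^*}(\nabla f(x_0))$ is replaced by $\operatorname*{arg\,min}_{z\in T}G(x_0,z)$.

## 4. The case of an affine subspace

Keep the assumptions of Section 3, and suppose that $K=L$ is a linear subspace, so that $K^\oplus=L^\perp$. We recover [2, Theorem 4.1].

**Theorem 4.1** (Bauschke). *For $\bar x\in U$, each of the following is equivalent to $\bar x=P_R^f(y_0)$:*

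(i) *$\bar x\in R$ and $\nabla f(y_0)-\nabla f(\bar x)\in L^\perp$.*

(ii) *$\bar x\in R$, and $D_f(r,\bar x)+D_f(\bar x,y_0)=D_f(r,y_0)$ for all $r\in R$.*

(iii) *$\bar x\in R\cap S$.*

(iv) *$D_f(r,s)=D_f(r,\bar x)+D_f(\bar x,s)$ for all $r\in R$ and $s\in S$.*

**Proof.** Since $R-\bar x=L$ for $\bar x\in R$, condition (i) is Theorem 3.1(i). By (4), condition (iii) restates (i).

Let $p=P_R^f(y_0)$, $r\in R$ and $s\in S$. Apply (1) with $p$, $\nabla f(s)$, $\nabla f(p)$ in place of $x_0$, $z_0$, $z$:

$$D_f(r,s)=D_f(p,s)+D_f(r,p)+\langle r-p,\nabla f(p)-\nabla f(s)\rangle.$$

The last term pairs $L$ with $L^\perp$, so it vanishes. Hence $p$ satisfies (iv), and also (ii) because $y_0\in S$.

Conversely, (ii) implies Theorem 3.1(ii). Finally, (iv) with $r=s=p$ gives $D_f(p,\bar x)+D_f(\bar x,p)=0$, so $\bar x=p$. □

**Remark 4.2** (Linear constraints). If $\operatorname{dom}f^*=X$ and $L=\ker A$ for a linear map $A$, then $S=\nabla f^*(\nabla f(y_0)+\operatorname{ran}A^*)$. Theorems 3.1 and 4.1 then give the result of Della Pietra et al. in the form stated in [2, Corollary 4.3], that is, for $x_0,y_0\in U$.
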